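# Impact of spikes on the detection limit of spectral criteria for Gaussian weight matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Matrix Theory (RMT) makes it possible to monitor a neural network through the spectra of its weight matrices. Meng and Yao stop training when the $L_1$ distance between a bulk of $n$ eigenvalues and the Marčenko–Pastur (MP) density exceeds a threshold of order $\sqrt{\log n}/n^{1/3}$. We determine how small a departure any criterion can detect from one spectrum. In our model, the eigenvalues of a real Gaussian weight matrix with proportional dimensions are transported monotonically to a new density, and an arbitrary matrix of rank at most $r$ is added. For departures of smoothness $s\ge1$, the minimax detection limit has exact order $n^{-4s/(4s+3)}$ when $r=0$, and $(r/n)^{s/(s+1)}$ when $1\le r\le n$. For $s=1$, the smoothness that underlies a histogram, the limits are $n^{-4/7}$ and $\sqrt{r/n}$. A single spike therefore changes the exponent. The reason is that a rank-one update can reproduce the joint law of all the eigenvalues of a deformed bulk, up to a vanishing error in total variation. A criterion based on smoothed bin counts attains both limits when $s$ and $r$ are given.

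**Keywords:** Weight matrices, Marčenko–Pastur law, Minimax testing, Spikes, Early stopping

## 1 Introduction

The weight matrices of a deep neural network start as random matrices, and training moves them away from that state. Their spectra can be inspected without any test data. Martin and Mahoney (2021) described the successive forms that these spectra take, from the MP law to heavy tails, and related them to implicit regularization.

Meng and Yao (2021) found that easy classification problems with $K$ classes leave an MP bulk with $K-1$ or $K$ spikes, while difficult problems deform the bulk. They turned this finding into an early stopping rule. The rule removes the spikes, computes the $L_1$ distance between a histogram of the other eigenvalues and a fitted MP density, and compares it with $s_*=0.4\sqrt{\log n}/n^{1/3}$. The order of $s_*$ comes from their Propositions 1 and 2, which treat the eigenvalues as independent draws from the MP law. This leaves open how much more sensitive a spectral criterion could be, and what the spikes cost.

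For independent observations, the $L_1$ detection limit over Hölder densities of order $s$ is $n^{-2s/(4s+1)}$ (Ingster, 1987; Balakrishnan and Wasserman, 2019). Eigenvalues fluctuate much less than independent points. Prakash and Martin (2026) observed that Kolmogorov–Smirnov tests calibrated for independent samples are miscalibrated on matrix spectra. Bao and He (2022) obtained the null law of a smoothed Cramér–von Mises statistic for Wigner matrices. The best detection guarantee that we know follows from the rigidity theorem of Pillai and Yin (2014): with boundedly many spikes, it gives $n^{-s/(s+1)+o(1)}$. Limits on power are known for alternatives specified by a population covariance matrix (Cai and Ma, 2013; Onatski et al., 2013). We know of no minimax lower bound for smooth departures of the spectral density itself.

Our results concern real Gaussian matrices, monotone deformations of their spectrum with smoothness $s\ge1$, and criteria that see one spectrum. The contributions are as follows.

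1. Without spikes, the detection limit has order $n^{-4s/(4s+3)}$. This is polynomially smaller than both the limit for independent samples and the guarantee from rigidity.
2. With an arbitrary update of rank at most $r\ge1$, the limit has order $(r/n)^{s/(s+1)}$. We construct such an update whose spectrum is asymptotically indistinguishable from that of a deformed bulk, even for $r=1$.
3. We give an explicit criterion that attains both limits, with no logarithmic loss.

Section 2 presents the model and the lower bounds, and Section 3 presents the criterion. The proofs are in the appendices.

## 2 Detection Limits with Gaussian Weights

Table 1 summarizes the results.

| Observations | $s=1$ | General $s\ge1$ |
|---|---|---|
| Independent sample, Hölder densities (known) | $n^{-2/5}$ | $n^{-2s/(4s+1)}$ |
| Spectrum with an update of rank at most $r\ge1$ | $(r/n)^{1/2}$ | $(r/n)^{s/(s+1)}$ |
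| Spectrum without spikes | $n^{-4/7}$ | $n^{-4s/(4s+3)}$ |

**Table 1.** Order of the smallest detectable $L_1$ departure.

### 2.1 Gaussian weight matrices

Let $W_0$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $c=n/N\to c_\infty\in(0,1)$. The *spectrum* of a matrix $W$ is the ordered list of eigenvalues of $WW^T$. Write $x_1<\dots<x_n$ for the spectrum of $W_0$. The MP density is
$$p(z)=\frac{\sqrt{(b-z)(z-a)}}{2\pi cz}\,\mathbf 1_{[a,b]}(z),\qquad a=(1-\sqrt c)^2,\quad b=(1+\sqrt c)^2,$$
and $F$ is its distribution function.

**Deformed bulks.** Let $g$ be a density on $(0,\infty)$ with distribution function $G$. Put $T_g=G^{-1}\circ F$ on $(a,b)$, and $T_g(z)=z$ elsewhere. Let $W_g$ have the singular vectors of $W_0$ and the squared singular values $T_g(x_i)$. Then $W_g$ has bulk density $g$, and $W_p=W_0$. If the $x_i$ were independent draws from $p$, the $T_g(x_i)$ would be independent draws from $g$. So this is the sampling model of Meng and Yao with the dependence between eigenvalues restored.

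**Spikes.** Let $\mathcal P(g,r)$ be the set of laws of the spectrum of $W_g+\Delta$, where $\Delta$ is any random matrix of rank at most $r$. Like a training update, $\Delta$ may depend on $W_0$. The null hypothesis $\mathcal P(p,r)$ represents the Light Tail type, an MP bulk with at most $r$ spikes.

**Smoothness.** Fix $s\ge1$ and $L>0$, and let $d=\lceil s\rceil$. A density $g$ belongs to $\mathcal G(s,L)$ if, for every integer $j\ge1$,
$$\inf_{\pi}\int_a^b|g-p-\pi|\le Lj^{-s}.\tag{1}$$
The infimum is over functions $\pi$ that are polynomials of degree less than $d$ on each of $j$ equal bins of $[a,b]$.

For $s=1$, condition (1) is the $O(1/j)$ bias bound for a histogram with $j$ bins. It holds for some $L$ whenever $g$ has bounded variation. For general $s$, it holds for some $L$ whenever $g-p$ is Hölder of order $s$. Nothing is required outside $[a,b]$, so heavy tails are allowed.

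### 2.2 Results on the detection limit

A *criterion* is a measurable function $\Psi$ of the spectrum with values in $[0,1]$, read as the probability of stopping. Its risk at distance $\varepsilon$ is
$$\mathcal R(\Psi,\varepsilon)=\sup_{\mathcal P(p,r)}E\Psi+\sup_{\substack{g\in\mathcal G(s,L)\\ \|g-p\|_1\ge\varepsilon}}\ \sup_{\mathcal P(g,r)}E(1-\Psi),$$
where an empty supremum is zero. For fixed $\alpha\in(0,1)$, the detection limit is
$$\varepsilon_n^*(r)=\inf\{\varepsilon:\ \inf_\Psi\mathcal R(\Psi,\varepsilon)\le\alpha\}.$$
Define
$$\rho_n(0)=n^{-4s/(4s+3)},\qquad \rho_n(r)=(r/n)^{s/(s+1)}\quad(1\le r\le n).$$

**Theorem 1.** *In the model of Section 2.1, there are $C_1,C_2>0$, depending only on $c_\infty,s,L,\alpha$, such that for all large $n$ and all integers $0\le r\le n$,*
$$C_1\rho_n(r)\le\varepsilon_n^*(r)\le C_2\rho_n(r).$$

The theorem follows from Propositions 2, 3 and 4 below.

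#### 2.2.1 Spectra without spikes

**Proposition 2.** *Let $r=0$. There is $C_1>0$ such that $\inf_\Psi\mathcal R(\Psi,C_1\rho_n(0))>\alpha$ for all large $n$.*

The proof is in Appendix B.2. The exponent is the one found for Gaussian inverse problems with noise level $1/n$ and degree of ill-posedness $1/2$ (Ingster et al., 2012). That analogy is not a proof, since a criterion may use individual eigenvalue spacings.

As in Ingster's method, we place small random bumps in many bins. The likelihood does not factor over the bins, so we generate the bumps by commuting flows. This reduces the problem to the covariances of second-order scores in the sense of Bhattacharyya (1946). The use of changes of variables in the eigenvalue density follows Johansson (1998).

#### 2.2.2 Spectra with spikes

**Proposition 3.** *There is $C_1>0$ with the following property. For all large $n$ and all $1\le r\le n$, there exist $g\in\mathcal G(s,L)$ with $\|g-p\|_1\ge C_1\rho_n(r)$ and a random matrix $\Delta$ of rank at most $r$, such that the laws of the spectra of $W_0+\Delta$ and $W_g$ are within $1/n$ in total variation. In particular, every criterion has risk at least $1-1/n$ at distance $C_1\rho_n(r)$.*

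The proof is in Appendix B.3. We need to couple the two spectra so that their counting functions differ by at most $r$ everywhere. The obvious coupling gives this bound only after local averaging, because a small displacement can carry a tight cluster of eigenvalues past a point.

We repair it by conditioning on noisy local averages, as in stochastic localization (El Alaoui and Montanari, 2022). The conditioning creates a restoring force. A two-sided version of the monotone coupling of Holley (1974) then gives the bound at every point.

**Remark.** For $s=1$, the detection limit has the order of the threshold $s_*$ exactly when $r\asymp n^{1/3}\log n$. For any fixed $r\ge1$, its order is $n^{-1/2}$.

## 3 Spectral Criterion

We now describe a criterion that attains these limits. It replaces the bins of the histogram by smooth bumps, and it does not need to locate the spikes.

Set
$$M=d\lceil\rho_n(r)^{-1/s}\rceil,\qquad h=\frac{b-a}{M},\qquad \eta=\frac1{100s},\qquad R=r+n^\eta .$$
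Divide $[a,b]$ into bins $I_k=[z_k,z_k+h)$, $1\le k\le M$. Let $\mathcal K$ index the bins at distance at least $h^{1/3}$ from $\{a,b\}$. Fix a smooth function $\phi\ge0$ supported in $[1/4,3/4]$ with $\int|\phi'|=1$, and put $\phi_k(z)=\phi((z-z_k)/h)$.

For an observed spectrum $\lambda$, let $\mathcal N_\lambda(z)=\#\{i:\lambda_i\le z\}$ and
$$Y_k(\lambda)=\sum_i\phi_k(\lambda_i)-E\sum_i\phi_k(x_i),\qquad k\in\mathcal K.$$
Write $|\cdot|$ for the Euclidean norm, and put $\xi=Y(x)$ and $v=E|\xi|^2$. These expectations involve only $W_0$, so they can be computed before training.

**Spectral criterion.** Let $B$ be a sufficiently large constant. Stop if either of the following holds.

1. $\sup_{z\in[a,b]}|\mathcal N_\lambda(z)-nF(z)|>R$.
2. $|Y(\lambda)|^2>v+B\sqrt M$ in the case $r=0$, or $|Y(\lambda)|>Br\sqrt M$ in the case $r\ge1$.

### 3.1 Technical details of the spectral criterion

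**Proposition 4.** *There are constants $B$ and $C_2$ such that, for all large $n$ and all $0\le r\le n$, this criterion has risk at most $\alpha$ at distance $C_2\rho_n(r)$.*

The proof is in Appendix B.4. Its main step shows that $|\xi|^2$ has variance $O(M)$, although each bin contains a growing number of eigenvalues. It uses the convexity of the logarithmic interaction, an idea familiar from Bourgade et al. (2014).

**Remark (unknown scale).** Theorem 1 also holds for $\sigma W_g+\Delta$ with $\sigma>0$ unknown, if $g$ is normalized to have the same median as $p$. One then stops when the criterion stops for every rescaling of the spectrum. See Appendix B.5.

## 4 Conclusion

For Gaussian weights and monotone deformations of smoothness $s=1$, the order $\sqrt{\log n}/n^{1/3}$ can be lowered to $n^{-4/7}$ without spikes, and to $n^{-1/2}$ with a fixed positive number of spikes. Neither order can be improved.

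We do not claim that stochastic gradient descent produces the least favourable deformations or updates used here. Our lower bounds also do not cover rules that compare spectra from different epochs. Non-Gaussian initializations and the range $s<1$ remain to be studied.

## Appendix A. Preliminaries on RMT

Throughout, $n$ is large. The constants $C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $c_\infty,s,L,\alpha$ and the fixed function $\phi$.

### A.1 Joint density and rigidity

On $\Sigma=\{0<x_1<\dots<x_n\}$, the spectrum of $W_0$ has the Wishart density $q\propto e^{-H}$, where
$$H(x)=\sum_iV(x_i)-\sum_{i<j}\log(x_j-x_i),\qquad V(z)=\frac N2z-\frac{N-n-1}2\log z .$$
The set $\Sigma$ is convex, and
$$w^T\nabla^2H\,w=\sum_iV''(x_i)w_i^2+\sum_{i<j}\frac{(w_i-w_j)^2}{(x_i-x_j)^2}\tag{2}$$
is positive definite. The inequality of Brascamp and Lieb (1976) therefore gives, for smooth bounded $f$,
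$$\operatorname{Var}f(x)\le E\big[\nabla f^T(\nabla^2H)^{-1}\nabla f\big].\tag{3}$$

Put $\zeta=\mathcal N_x-nF$. By Theorems 3.1 and 3.3 of Pillai and Yin (2014), the event
$$\Omega=\{\|\zeta\|_\infty\le n^\eta,\ x_1\ge a/2,\ x_n\le2b\}$$
satisfies $P(\Omega^c)\le n^{-20}$. For a function $f$ with total variation $\mathrm{TV}(f)$, integration by parts gives
$$\Big|\sum_if(x_i)-n\int fp\Big|\le\|\zeta\|_\infty\,\mathrm{TV}(f).\tag{4}$$

### A.2 Perturbations of low rank

The following fact is classical; see Thompson (1976).

**Lemma 5.** *Let $W$ be a real $n\times N$ matrix with spectrum $x$, where $n<N$. A nonnegative ordered list $x'$ is the spectrum of $W+\Delta$ for some real $\Delta$ of rank at most $r$ if and only if $\|\mathcal N_x-\mathcal N_{x'}\|_\infty\le r$.*

*Proof.* Necessity is the rank inequality (Bai and Silverstein, 2010, Theorem A.44).

For sufficiency, first let $r=1$ and put $y_i=\min(x_i,x_i')$. Then $y_i\le x_i\le y_{i+1}$, and likewise for $x'$. By the converse of the interlacing theorem (Horn and Johnson, 2013, Section 4.3), there are real vectors $w,w'$ such that $\operatorname{diag}(y)+ww^T$ and $\operatorname{diag}(y)+w'w'^T$ have eigenvalues $x$ and $x'$. The $n\times N$ matrices $[\operatorname{diag}(\sqrt y),w,0]$ and $[\operatorname{diag}(\sqrt y),w',0]$ differ in one column, and the first is orthogonally equivalent to $W$.

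For general $r$, apply this successively to the counting functions $\lfloor(1-j/r)\mathcal N_x+(j/r)\mathcal N_{x'}\rfloor$, $0\le j\le r$. ∎

## Appendix B. Technical Proofs

### B.1 Construction of the alternatives

Fix a closed interval $I$ lying strictly between the lower edge and the median of the limiting MP law. For the lower bounds, choose the number of bins $M$ so that
$$h\asymp\rho_n(r)^{1/s},\qquad h\le\min\{\rho_n(r)^{1/s},|I|/4\}.$$
Then $nh\gtrsim n^{3/7}$. The set $\mathcal I=\{k:I_k\subset I\}$ has $\asymp1/h$ elements. Put $t=\kappa h^s$, where $\kappa>0$ will be small. Implied constants do not depend on $\kappa$.

For $\theta\in\mathbb R^{\mathcal I}$, let $\Phi_\theta$ be the time-one flow of the vector field $h\sum_{k\in\mathcal I}\theta_k\phi_k$. It acts on a spectrum coordinate by coordinate. The bumps have disjoint supports, so $\Phi_{\theta+\theta'}=\Phi_\theta\circ\Phi_{\theta'}$.

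If $\chi(\vartheta,y)$ denotes the flow of $\phi$ at time $\vartheta$, then $\Phi_\theta(z_k+hy)=z_k+h\chi(\theta_k,y)$ for $y\in[0,1]$. Only points in the middle half of a bin move, and they remain there. For $\|\theta\|_\infty\le t$ and each fixed $j\ge0$,
$$\|(\Phi_\theta-\mathrm{id})^{(j)}\|_\infty\lesssim th^{1-j}.\tag{5}$$

Let $g_\theta=(F\circ\Phi_{-\theta})'$, so that $T_{g_\theta}=\Phi_\theta$. By (5), $\|(g_\theta-p)^{(j)}\|_\infty\lesssim th^{-j}$. On a bin of length $h'$, approximate $g_\theta-p$ by zero or by its Taylor polynomial of degree $d-1$. The pointwise error is
$$\lesssim t\min\{1,(h'/h)^d\}\le\kappa h'^s .$$
Hence $g_\theta\in\mathcal G(s,L)$ for small $\kappa$. Also,
$$\|g_\theta-p\|_1\ge\sum_k\sup_{I_k}|F\circ\Phi_{-\theta}-F|\gtrsim h\sum_k|\theta_k|.\tag{6}$$

We will work on the set
$$\mathcal B=\{x\in\Sigma:\ a/2\le x_i\le2b\ \text{ and }\ |nF(x_i)-i|\le nh\ \text{ for all }i\}.$$
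On $\Omega$, both $x$ and $\Phi_\theta x$ lie in $\mathcal B$, because $n^\eta+Cnth\le nh$ for small $\kappa$.

For $x\in\mathcal B$ we have $\|\zeta\|_\infty\le nh+1$, so every interval of length $h$ contains $O(nh)$ points. Let $J$ be an interval containing $y$ whose endpoints are at distances between $h/4$ and $h$ from $y$. Then
$$\sum_{x_i\notin J}|y-x_i|^{-j}\lesssim nh^{1-j}\quad(j\ge2),\qquad\Big|\sum_{x_i\notin J}\frac1{y-x_i}\Big|\lesssim n\quad(y\in I).\tag{7}$$
The first bound follows by summing over successive intervals of length $h$. For the second, apply (4) to $\mathbf 1_{J^c}(z)/(y-z)$. This function has variation $O(1/h)$. Its integral against $p$ is $O(1)$, since $p$ is Lipschitz near $I$ and the endpoints of $J$ are at comparable distances from $y$.

### B.2 Proof of Proposition 2

**Step 1: an exact identity.** The density of $\Phi_{-\theta}x$ is
$$e^{-\ell(\theta,x)}=q(\Phi_\theta x)\prod_i\Phi_\theta'(x_i).$$
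Up to a term that does not depend on $\theta$,
$$\ell(\theta,x)=\sum_i\big[V(\Phi_\theta x_i)-\log\Phi_\theta'(x_i)\big]-\sum_{i<j}\log\frac{\Phi_\theta x_j-\Phi_\theta x_i}{x_j-x_i}.\tag{8}$$
Each quotient is an average of $\Phi_\theta'$. So for $\|\theta\|_\infty\le1$, each pair term has $\theta$-derivatives of size $O(1)$. All $\theta$-derivatives of $\ell$ of fixed positive order are therefore $O(n^2)$, uniformly in $x$. This justifies the differentiations under integrals below.

Let subscripts on $\ell$ denote $\theta$-derivatives at $0$. Put
$$X_kf(x)=\partial_{\theta_k}f(\Phi_\theta x)\big|_{\theta=0},\qquad U_k=\ell_k^2-\ell_{kk}.$$
The group law gives $\ell(\theta+\theta',x)=\ell(\theta',\Phi_\theta x)-\sum_i\log\Phi_\theta'(x_i)$. Hence $X_k$ acts on a derivative of $\ell$ by adding the subscript $k$, and
$$\partial_{\theta_k}^2e^{-\ell(\theta,x)}=U_k(\Phi_\theta x)\,e^{-\ell(\theta,x)}.\tag{9}$$

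Differentiating $\int f(\Phi_\theta x)e^{-\ell(\theta,x)}dx=Ef$ gives $E[\ell_kf]=E[X_kf]$. Using this twice gives $E[U_kf]=E[X_k^2f]$. Now
$$X_k^2U_l=2\ell_{kl}^2+2\ell_l\ell_{kkl}-\ell_{kkll},\qquad E[\ell_l\ell_{kkl}]=E\ell_{kkll}.$$
Therefore
$$E[U_kU_l]=E\big[2\ell_{kl}^2+\ell_{kkll}\big].\tag{10}$$

**Step 2: bounds on the derivatives.** We claim that on $\mathcal B$,
$$|\ell_{kl}|+|\ell_{kkll}|\lesssim\frac{(nh)^2}{(1+|k-l|)^2}.\tag{11}$$

For $k\ne l$, only pairs with one point in the middle half of each of the two bins contribute. There are $O((nh)^2)$ such pairs. Up to a constant, each contributes
$$-\log|k-l+\chi(\theta_k,y)-\chi(\theta_l,y')|,\qquad y,y'\in[1/4,3/4].$$
The argument of the logarithm is at least $|k-l|/2$, so its mixed derivatives are $O(|k-l|^{-2})$.

For $k=l$, vary only $\theta_k$. The pairs inside $I_k$ and the Jacobian terms contribute $O((nh)^2)$. The remaining terms of (8) sum, up to a constant, to $\sum_i\widetilde V(\Phi_\theta x_i)$. Here the sum is over the points in the middle half of $I_k$, and
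$$\widetilde V(y)=V(y)-\sum_{x_j\notin I_k}\log|y-x_j|.$$
By (7), $|\widetilde V^{(j)}|\lesssim nh^{1-j}$ on that middle half for $1\le j\le4$. The $\theta_k$-derivatives of $\Phi_\theta x_i$ are $O(h)$. By the chain rule, each of the $O(nh)$ points contributes $O(nh)$. This proves (11).

Combining (10) and (11), and using the bound $O(n^2)$ on $\Omega^c$, we get
$$\Gamma:=\sum_{k,l}|E[U_kU_l]|\lesssim h^{-1}(nh)^4=n^4h^3 .$$

**Step 3: the mixture.** Let $\omega_k$, $k\in\mathcal I$, be independent and uniform on $[-1,1]$. By symmetry, $\Phi_{\tau\omega}x$ has density $q_\tau(x)=E_\omega e^{-\ell(\tau\omega,x)}$.

The uniform law satisfies $E[\omega_kf(\omega_k)]=E[\tfrac12(1-\omega_k^2)f'(\omega_k)]$. With (9), this gives
$$\partial_\tau q_\tau(x)=\tau\,E_\omega\Big[e^{-\ell(\tau\omega,x)}\sum_k\tfrac12(1-\omega_k^2)\,U_k(\Phi_{\tau\omega}x)\Big].$$
For each fixed $\omega$, change variables to $\Phi_{\tau\omega}x$ and apply the Cauchy–Schwarz inequality. This gives $\|\partial_\tau q_\tau\|_1\le\tau\sqrt\Gamma/2$. Since $h\asymp n^{-4/(4s+3)}$,
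$$\|q_t-q\|_1\le t^2\sqrt\Gamma/4\lesssim\kappa^2n^2h^{2s+3/2}\lesssim\kappa^2 .$$

By (6) and the law of large numbers, $\|g_{t\omega}-p\|_1\gtrsim\kappa\rho_n(0)$ with probability tending to one. At that distance every criterion thus has risk at least $1-C\kappa^2-o(1)$. This exceeds $\alpha$ for small $\kappa$. ∎

### B.3 Proof of Proposition 3

Let $\psi_k(z)=(1-|z/h-k|)_+$, where $k$ ranges over the integers for which the support of $\psi_k$ meets $[a/2,2b]$. These functions sum to one on that interval, and each has integral $h$. Define the local averages
$$A_k(x)=\frac1h\int\psi_k(z)\,\mathcal N_x(z)\,dz,\qquad\text{so that}\quad\partial_iA_k(x)=-\frac{\psi_k(x_i)}h .$$

**Lemma 6.** *Let $r\ge1$ be an integer. Let $Q$ and $Q'$ be laws on $\mathcal B$ with densities proportional to $e^{-H}$ and $e^{-H-f}$, where $f$ is smooth and $\|\nabla f\|_\infty\le r/(8h)$ on $\mathcal B$. Suppose that some coupling $(x,x')$ of $Q$ and $Q'$ satisfies $\|A(x)-A(x')\|_\infty\le r/2$ with probability at least $1-\varepsilon$. Then some coupling satisfies $\|\mathcal N_x-\mathcal N_{x'}\|_\infty\le r$ with probability at least $1-\varepsilon$.*

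*Proof.* **Step 1: conditioning.** Take the given coupling and an independent standard Gaussian vector $Z$. Set $y=A(x)+2Z$ and $y'=A(x')+2Z$. The law of $x$ given $y$ and the law of $x'$ given $y'$ have densities on $\mathcal B$ proportional to $e^{-\mathcal E}$ and $e^{-\mathcal E'}$, where
$$\mathcal E=H+\tfrac18|A-y|^2,\qquad\mathcal E'=H+f+\tfrac18|A-y'|^2 .$$
With probability at least $1-\varepsilon$ we have $\|y-y'\|_\infty\le r/2$. Fix such a pair $(y,y')$.

**Step 2: the forces at a contact.** Suppose that $x,x'\in\mathcal B$ have a common point $z$. Suppose also that
$$D=r-(\mathcal N_x-\mathcal N_{x'})$$
is nonnegative everywhere and vanishes near $z$. Let $\partial$ denote differentiation in the position of the common point.

The terms $V'(z)$ cancel, and integration by parts gives
$$\partial H(x')-\partial H(x)=-\int\frac{dD(w)}{z-w}=\int\frac{D(w)}{(z-w)^2}\,dw .$$
Since $A_k(x)-A_k(x')=r-h^{-1}\int\psi_kD$, the quadratic terms contribute the following to $\partial\mathcal E'(x')-\partial\mathcal E(x)$:
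$$\frac1{4h}\sum_k\psi_k(z)\Big[r+y_k'-y_k-\frac1h\int\psi_kD\Big]\ge\frac r{8h}-\frac1{4h^2}\int_{|w-z|\le2h}D(w)\,dw .$$
On the range of the last integral, $(z-w)^{-2}\ge1/(4h^2)$. Moreover $|\partial f|\le r/(8h)$. Adding the contributions, we obtain
$$\partial\mathcal E'(x')\ge\partial\mathcal E(x).\tag{12}$$

**Step 3: coupled chains.** Restrict all points to a fine grid $\delta\mathbb Z$. Give grid configurations in $\mathcal B$ the weights $e^{-\mathcal E}$ and $e^{-\mathcal E'}$, and give all others weight zero. Start two chains at the same configuration in $\mathcal B$.

At each step, choose uniformly a pair of adjacent sites $\{z,z+\delta\}$ in $[a/2,2b]$, and draw a uniform variable on $[0,1]$. Both chains use the same pair and the same variable. If a chain has exactly one point on the two sites, place it at $z+\delta$ when the variable is below the conditional probability of that position, and at $z$ otherwise. In all other cases the chain does not move.

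Each chain is reversible for its weights. The set $\mathcal B$ has the form $\{x\in\Sigma:\underline x_i\le x_i\le\overline x_i\}$, with $\underline x_i$ and $\overline x_i$ nondecreasing in $i$. So each chain is also irreducible: moving $x_1,x_2,\dots$ in turn as far left as possible always leads to the same configuration.

We claim that $\mathcal N_x-\mathcal N_{x'}\le r$ at all times. An update changes this difference only on $[z,z+\delta)$, and its jumps have size at most one. Hence, just after a first violation, each chain has exactly one point on the two sites, and for some $i$,
$$x_{i+r}=z,\qquad x_i'=z+\delta .$$
Both configurations lie in $\mathcal B$, so
$$\underline x_i\le\underline x_{i+r}\le z<z+\delta\le\overline x_i\le\overline x_{i+r}.$$
The two points can therefore be placed at any common position in $[z,z+\delta]$ without leaving $\mathcal B$. The resulting configurations satisfy the assumptions of Step 2.

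Integrating (12) over $[z,z+\delta]$ shows that the probability of choosing the right site is no larger for $x'$ than for $x$. With a shared uniform variable, $x'$ cannot choose the right site while $x$ chooses the left. This contradiction proves the claim. Step 2 used only $|\partial f|$ and $\|y-y'\|_\infty$, so the same argument gives $\mathcal N_{x'}-\mathcal N_x\le r$.

**Step 4: the limit.** The Cesàro limit of the joint chain couples the two discrete laws. It is supported on
$$\{\|\mathcal N_x-\mathcal N_{x'}\|_\infty\le r\}=\{x_i\le x'_{i+r}\text{ and }x_i'\le x_{i+r}\text{ for all }i\le n-r\},$$
which is a closed set. For the remaining pairs $(y,y')$, use the independent coupling. Now average over $(y,y')$.

The densities are continuous on the closure of the bounded convex set $\mathcal B$. By Riemann sums and dominated convergence, the two marginals converge weakly to $Q$ and $Q'$ as $\delta\to0$. Any subsequential weak limit of the couplings gives the closed set probability at least $1-\varepsilon$. ∎

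**Application of the lemma.** Take $\theta_k=t$ for all $k\in\mathcal I$, and let $g=g_\theta$. By (6), $\|g-p\|_1\gtrsim\kappa\rho_n(r)$. Our choice of $h$ gives
$$nth\le\kappa r.\tag{13}$$

Write $S=\Phi_{-\theta}$. The density of $\Phi_\theta x$ is proportional to $e^{-H-f}$, where $f(x)=H(Sx)-H(x)-\sum_i\log S'(x_i)$. Thus
$$\partial_if=S'(x_i)V'(Sx_i)-V'(x_i)-\frac{S''(x_i)}{S'(x_i)}-\sum_{j\ne i}\Big[\frac{S'(x_i)}{Sx_i-Sx_j}-\frac1{x_i-x_j}\Big].$$
We bound this on $\mathcal B$ using (5).

- The terms outside the sum total $O(nt+t/h)=O(nt)$.
- There are $O(nh)$ indices $j$ with $|x_j-x_i|\le h$. For each, the bracket is $O(\|S''\|_\infty)=O(t/h)$ by Taylor's formula.
- For every other $j$, the bracket equals $(S'(x_i)-1)/(x_i-x_j)+O\big(th/(x_i-x_j)^2\big)$. The factor $S'(x_i)-1$ is $O(t)$ and vanishes unless $x_i\in I$. By (7), these brackets total $O(nt)$.

Hence $\|\nabla f\|_\infty\lesssim nt\le\kappa r/h$ on $\mathcal B$, by (13).

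On $\Omega$, each point moves by $O(th)$, and only $O(nh)$ points affect a given $A_k$. Therefore
$$\|A(x)-A(\Phi_\theta x)\|_\infty\lesssim nth\le\kappa r .$$

Let $Q$ and $Q'$ be the laws of $x$ and $\Phi_\theta x$, each conditioned to lie in $\mathcal B$. To couple them, take $(x,\Phi_\theta x)$ and redraw any member that falls outside $\mathcal B$ from its conditional law. Nothing is redrawn on $\Omega$. So for small $\kappa$, Lemma 6 applies with $\varepsilon=P(\Omega^c)$.

Removing the two conditionings costs at most $2P(\Omega^c)$. We obtain a coupling of the spectra of $W_0$ and $W_g$ whose counting functions differ by at most $r$ with probability at least $1-3n^{-20}$. On that event choose $\Delta$ by Lemma 5, and otherwise put $\Delta=0$. ∎

### B.4 Proof of Proposition 4

We use the bins of Section 3. They satisfy
$$h\gtrsim n^{-4/7},\qquad nh^{s+3/4}\asymp1\ \ (r=0),\qquad nh^{s+1}\asymp r\ \ (r\ge1).\tag{14}$$
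If $r\le n^\eta$, then also $h^{1/3}\lesssim n^{-(1-\eta)/(3s+3)}\le n^{-16\eta}$. At points of $[a,b]$ whose distance from the edges is at least $h^{1/3}/4$,
$$p\gtrsim h^{1/6},\qquad|p'|\lesssim h^{-1/6}.\tag{15}$$

**Step 1: fluctuations of $\xi$.** We show that for every fixed vector $\mu$,
$$\operatorname{Var}\langle\mu,\xi\rangle\lesssim|\mu|^2,\qquad v\lesssim M,\qquad\operatorname{Var}|\xi|^2\lesssim M.\tag{16}$$

Let $w\in\mathbb R^n$, and let $k\in\mathcal K$ index a nonempty bin. Let $m_k$ be the number of points in $I_k$, and $\bar w_k$ the mean of the corresponding $w_i$. With sums restricted to those points,
$$\langle\nabla\xi_k,w\rangle=\sum_i\phi_k'(x_i)(w_i-\bar w_k)+\bar w_k\sum_i\phi_k'(x_i).$$
The square of the first term is at most
$$Ch^{-2}m_k\sum_i(w_i-\bar w_k)^2=Ch^{-2}\sum_{i<j}(w_i-w_j)^2\le C\sum_{i<j}\frac{(w_i-w_j)^2}{(x_i-x_j)^2}.$$
The square of the second is at most $\beta_k\sum_iw_i^2$, where $\beta_k=m_k^{-1}(\sum_i\phi_k'(x_i))^2$.

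We always have $\beta_k\lesssim nh^{-2}$. On $\Omega$, (4) and (15) give $m_k\gtrsim nh^{7/6}$ and
$$\Big|\sum_i\phi_k'(x_i)\Big|\le n\Big|\int\phi_kp'\Big|+\frac{Cn^\eta}h\lesssim nh^{5/6}+\frac{n^\eta}h .$$
Hence $\beta_k\lesssim nh^{1/2}+n^{2\eta-1}h^{-19/6}\lesssim n$ on $\Omega$, by (14).

Since $V''\gtrsim n$ on $[a,b]$, summing over $k$ and comparing with (2) gives
$$\sum_k\langle\nabla\xi_k,w\rangle^2\lesssim(1+h^{-2}\mathbf 1_{\Omega^c})\,w^T\nabla^2H\,w .$$
By duality and (3), every smooth function $f$ satisfies
$$\operatorname{Var}f(\xi)\lesssim E\big[(1+h^{-2}\mathbf 1_{\Omega^c})\,|\nabla f(\xi)|^2\big].$$
Linear $f$ gives the first two bounds in (16). The choice $f=|\cdot|^2$ gives the third, since $|\xi|\le n$ always.

By Chebyshev's and Markov's inequalities, there is a constant $B_0$ such that, for every fixed $\mu$, each of the events
$$\big||\xi|^2-v\big|\le B_0\sqrt M,\qquad|\xi|\le B_0\sqrt M,\qquad|\langle\mu,\xi\rangle|\le B_0|\mu|\tag{17}$$
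has probability at least $1-\alpha/8$. Set $B=B_0+1$.

**Step 2: the null hypothesis.** By Lemma 5, an update of rank at most $r$ changes the counting function by at most $r$. Since $\int|\phi_k'|=1$, it changes each $Y_k$ by at most $r$. So condition 1 fails on $\Omega$. Condition 2 fails on the first event of (17) if $r=0$, and on the second if $r\ge1$. The probability of stopping is at most $\alpha/8+n^{-20}$.

**Step 3: the size of the signal.** Let $g\in\mathcal G(s,L)$ and $u=g-p$, with $\|u\|_1\ge C_2\rho_n(r)$. Put $S=F^{-1}\circ G$, with values in $[a,b]$. Almost surely, the counting function of the spectrum of $W_g$ is
$$\mathcal N_x(S(z))=nG(z)+\zeta(S(z)),\qquad z\in[a,b].\tag{18}$$
If $\sup_{[a,b]}|G-F|>2R/n$, condition 1 holds on $\Omega$. We may therefore assume that
$$\sup_{[a,b]}|G-F|\lesssim R/n.\tag{19}$$
Then $\mu_k=n\int\phi_ku$ satisfies $|\mu_k|\lesssim R$ for all $1\le k\le M$. Also, $g$ has mass $O(R/n)$ outside $[a,b]$.

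Group the bins into $M/d$ windows of $d$ consecutive bins. On one window, suppose that a polynomial $\pi$ of degree less than $d$ has $\int\phi_k\pi=0$ for all $d$ bins. Then it has $d$ zeros, so it vanishes. By equivalence of norms and scaling, every polynomial of degree less than $d$ satisfies $\int|\pi|\lesssim\sum_k|\int\phi_k\pi|$ on the window.

Apply this to the approximation in (1) with $j=M/d$. Writing $\mu=(\mu_k)_{k\in\mathcal K}$, and noting that $O(h^{-2/3})$ bins lie outside $\mathcal K$, we get
$$\|u\|_1\lesssim n^{-1}\|\mu\|_1+h^s+h^{-2/3}R/n .$$
By (14), the last term has order $h^s\cdot n^\eta h^{1/12}$ if $r=0$, and $h^s\cdot(R/r)h^{1/3}$ if $r\ge1$. Both are $O(h^s)$. Hence
$$\|u\|_1\lesssim n^{-1}\|\mu\|_1+h^s.\tag{20}$$
For large $C_2$, the Cauchy–Schwarz inequality gives $|\mu|\gtrsim C_2nh^{s+1/2}$. That is,
$$|\mu|\gtrsim C_2M^{1/4}\ \ (r=0),\qquad|\mu|\gtrsim C_2r\sqrt M\ \ (r\ge1).\tag{21}$$

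**Step 4: the noise under the alternative.** By (18) and integration by parts, the vector $Y$ computed from $W_g$ equals $\xi+\mu+e$, where
$$e_k=\int\phi_k'(z)\,[\zeta(z)-\zeta(S(z))]\,dz .$$
On $\Omega$ we have $\|e\|_\infty\le2n^\eta$. We claim that, uniformly in $g$,
$$n^\eta\|e\|_1=o(\sqrt M)\quad\text{on }\Omega,\ \text{ if }r\le n^\eta.\tag{22}$$

Let $J=[a+h^{1/3}/2,\ b-h^{1/3}/2]$. By (15) and (19),
$$|S(z)-z|\le\tau:=Cn^{\eta-1}h^{-1/6}=o(h),\qquad z\in J.$$
So $S(J)$ contains all the bins in $\mathcal K$. On $J$ the map $S$ is nondecreasing and absolutely continuous, with $S'=g/p(S)$. Thus
$$|S'-1|\lesssim h^{-1/6}\big(|u|+\tau h^{-1/6}\big).$$

Substituting $S(z)$ for $z$ in $\int\phi_k'\zeta$ gives
$$e_k=\int_J\big[\phi_k'(S)S'-\phi_k'\big]\,\zeta(S)\,dz .$$
At each $z$, at most two indices $k$ contribute. Therefore
$$\|e\|_1\lesssim n^\eta\Big(h^{-1}\int_J|S'-1|+h^{-2}\tau\Big)\lesssim n^\eta\big(h^{-7/6}\|u\|_1+h^{-2}\tau\big).$$
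By (20), $\|u\|_1\lesssim n^{\eta-1}h^{-1}+h$. It follows that
$$\frac{n^\eta\|e\|_1}{\sqrt M}\lesssim n^{3\eta}\big(n^{-1}h^{-5/3}+h^{1/3}\big)\lesssim n^{3\eta-1/21}+n^{-13\eta}\to0 .$$
This proves (22).

**Step 5: power.** Work on $\Omega$ and the three events of (17).

If $r=0$, then $\|\xi+\mu\|_\infty\lesssim n^\eta$ by (4) and (19). So (22) gives
$$|Y|^2\ge|\xi+\mu|^2-2\|\xi+\mu\|_\infty\|e\|_1\ge v-B_0\sqrt M-2B_0|\mu|+|\mu|^2-o(\sqrt M).$$

If $r\ge1$, then $|e|\le2r\sqrt M$. This follows from (22) when $r\le n^\eta$, and from $\|e\|_\infty\le2n^\eta$ otherwise. Allowing for the update $\Delta$, we get
$$|Y|\ge|\mu|-(B_0+3)\,r\sqrt M .$$

In both cases, (21) shows that condition 2 holds when $C_2$ is large. The total risk is at most $\alpha/2+2n^{-20}\le\alpha$. ∎

### B.5 Unknown scale

The alternatives of Appendix B.1 have the same median $z_0$ as $p$, so the lower bounds still apply. The probability of a false alarm does not increase, because the true scale is among the rescalings.

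For the power, take $\sigma=1$. We may assume that $R/n$ is small, since otherwise $C_2\rho_n(r)>2$ for large $C_2$ and there are no alternatives. Work on $\Omega$, and suppose that condition 1 fails for $\lambda/\gamma$, for some $\gamma>0$. By monotonicity,
$$|\mathcal N_\lambda(z)-nF(z/\gamma)|\le R\quad\text{for all }z.$$
By (18), $|\mathcal N_\lambda(z_0)-n/2|\le R$. Hence $|\gamma-1|\lesssim R/n$. It follows that $\tilde\zeta=\mathcal N_\lambda-nF$ is $O(R)$ and that (19) holds.

The difference $e'=Y(\lambda/\gamma)-Y(\lambda)$ has coordinates
$$e_k'=n\int\phi_k(z)\,[\gamma p(\gamma z)-p(z)]\,dz+\int\phi_k'(z)\,[\tilde\zeta(z)-\tilde\zeta(\gamma z)]\,dz .$$
Since $p$ has bounded variation, the first terms have $\ell_1$ norm $O(R)$. Thus $\|e'\|_\infty\lesssim R$. The substitution of Step 4, with $S(z)=\gamma z$, gives $\|e'\|_1\lesssim R+R^2/(nh^2)$.

So $e'$ satisfies (22) when $r\le n^\eta$, and $|e'|\lesssim r\sqrt M$ otherwise. Step 5 applies with $e+e'$ in place of $e$ and a larger $C_2$. Condition 2 therefore holds for all such $\gamma$ simultaneously. ∎
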